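# Minimal Work for the Second-Order Evaluation of Weakly Singular Convolution Transforms on Uniform Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel algorithms based on integrated kernels evaluate an integral transform to discretization accuracy with a bounded number of operations per grid point. For a second-order discretization in two dimensions, van Brummelen and Venner estimate this number at 9. The present work determines how far it can be reduced. We consider uniform grids with $n$ points and mesh size $h$, convolution kernels, and linear algorithms with precomputed coefficients. The densities vanish outside the domain and have bounded mixed derivatives. In two dimensions, $n+O(n^{5/6})$ operations suffice for every locally integrable kernel. For an explicit asymptotically smooth kernel, every linear algorithm whose maximum error is a sufficiently small multiple of $h^2$ needs $n+n^{5/6}/(\ln n)^{O(1)}$ operations. Hence both the constant 1 and the exponent $5/6$ are optimal for this class of kernels. For the particular kernel $1/|x-y|$ the constant is also 1, and the exponent lies between $3/4$ and $5/6$. If only second derivatives of the density are bounded and an error $o(h^2)$ is required, the optimal constant for that kernel is 2.

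## 1. Introduction

Problems in elasticity, lubrication and potential theory require the values of a transform

$$Gu(x)=\int_\Omega G(x-y)\,u(y)\,dy,\qquad x\in\Omega\subset\mathbb R^d,\tag{1}$$

at all $n$ points of a grid. Direct summation takes about $n^2$ operations, an operation being one multiplication and one addition. Multipole expansions [9], multilevel multi-integration [2] and recent kernel-splitting methods [14] have linear cost at fixed precision, with a constant that grows as the precision is raised.

In the evaluation of (1), however, the precision is tied to the mesh size, and $u$ is smooth. Brandt and Venner [3] exploited this by integrating by parts, and obtained bounded work per grid point at discretization accuracy. Wavelet compression achieves the same in Sobolev norms [5]. Van Brummelen and Venner [4] extended the algorithm of [3] to several dimensions. Their error analysis involves the mixed derivative $u^{(s,\dots,s)}$, where $s$ is the order of the discretization. For $d=s=2$ and $G(t)=|t|^{-1}$, they measure 16 operations per point on their finest grid and anticipate a limit of about 9.

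Bounded mixed derivatives also permit Boolean-sum interpolation [8] and sparse grids [11], which have been applied to integral equations [10]. These represent $Gu$ by $o(n)$ numbers. Recovering all $n$ nodal values by the usual interpolation formulas still costs several operations per point. We know of no earlier determination of the minimal work, and of no lower bound that exceeds the number of outputs by a power of $n$.

In the present work the minimal work is studied for uniform grids, linear algorithms and densities that vanish outside $\Omega$. This is the setting of the experiments in [4]. For $d=s=2$ the results are as follows.

1. For any locally integrable kernel and densities with bounded mixed derivatives, $n+O(n^{5/6})$ operations make the evaluation error smaller than any fixed multiple of $h^2$ (Theorem 1). The construction extends to all $d,s\ge2$, with $s-1+o(1)$ operations per point.
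2. If this multiple is small enough, there is an asymptotically smooth kernel for which $n+cn^{5/6}(\ln n)^{-14}$ operations are necessary. For the kernel of [4] we obtain the weaker bound $n+cn^{3/4}(\ln n)^{-14}$ (Theorem 2).
3. For the kernel of [4], densities with only bounded second derivatives, and error $o(h^2)$, the minimal work is $2n+o(n)$ (Theorem 3).

The algorithm combines the known combination technique with a third-order interpolation formula that costs a single operation. The lower bound treats the operations that produce the outputs as edges of a graph. If there are few intermediate results, this graph contains a subgraph that forces a linear relation between outputs, and the true transform violates that relation. The subgraph is found by a method of Janzer [12].

## 2. Discretization

Let $\Omega=[-1,1]^d$ with $d\ge2$, let $h=2^{1-K}$, and let $\Omega^h=\Omega\cap h\mathbb Z^d$ be the grid, with $n=(2/h+1)^d$ nodes. A *density* is a function on $\mathbb R^d$ that vanishes outside $\Omega$. For an order $s\ge2$, put

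$$\|u\|=\max_{0\le\alpha_1,\dots,\alpha_d\le s}\|\partial^\alpha u\|_{L^\infty(\mathbb R^d)} .$$

The test density of [4] has finite norm for $s=2$. Throughout, $h$ is sufficiently small, and $C,c$ denote positive constants that may depend on $d$, $s$ and the kernel.

The density is replaced by its central, piecewise polynomial interpolant of order $s$. If $\Phi$ is the cardinal function of this interpolation, the discrete transform is

$$G^hu(x)=\sum_{|jh|_\infty\le2}g_j\,u(x-jh),\qquad g_j=\int G(jh-y)\,\Phi(y/h)\,dy .\tag{2}$$

We set $g_j=0$ for all other $j$. For locally integrable $G$ we have $\sum_j|g_j|\le C$. Only the values at nodes are required, but it is convenient to use (2) for all $x\in\mathbb R^d$. Then $G^h$ commutes with differentiation, so $\|G^hu\|\le C\|u\|$.

For $s=2$, the nodal values of (2) are those of the transform in [4] before integration by parts. For any $x\in\Omega$, $G^hu(x)$ is then the transform of the multilinear interpolant on the grid shifted through $x$. Hence

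$$|G^hu-Gu|\le Ch^2\|u\|\quad\text{on }\Omega\qquad(s=2).\tag{3}$$

A *program* is a list of values. It begins with the *inputs*, which are the values of $u$ at the interior nodes. Each further value results from one *operation* $a+\lambda b$. Here $a$ and $b$ are earlier values or zero, and the real constant $\lambda$ is independent of $u$. For every node $P$, one value $z_P$ is designated as the *output*. The *work* $W$ is the number of operations; preparing the constants is not counted. The program has *tolerance* $\theta$ if

$$|z_P(u)-G^hu(P)|\le\theta h^s\|u\|\qquad\text{for all }P\in\Omega^h\text{ and all densities }u.\tag{4}$$

For the lower bounds we allow more: an operation may be any combination $\alpha a+\beta b$, and an output may be any multiple of a value. There is no restriction on the size of the constants or on the structure of the program.

## 3. Fast evaluation of discrete transforms

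Let $\|u\|\le1$ and $F=G^hu$. We first make each nodal value of $F$ available at the cost of $O(1)$ operations. We then use this on a sparse set of grid lines, and fill in the remaining nodes more cheaply.

The first step is the combination technique [11]. Let $H_0$ be a multiple of $h$, and let $I_k$ be interpolation of order $s$ in the $k$-direction from the mesh $H_0\mathbb Z$. Put

$$\tilde F=(I_1G^hI_1+I_2G^hI_2-I_1I_2G^hI_1I_2)\,u .$$

Write $G^h=\sum_jg_jT_1^{j_1}\cdots T_d^{j_d}$, where $T_k$ is the shift by $h$ in the $k$-direction, and set

$$E_k^i=T_k^i-I_kT_k^iI_k=(1-I_k)T_k^i+I_kT_k^i(1-I_k).$$

The second form shows that $\|E_k^iv\|_\infty\le CH_0^s\|\partial_k^sv\|_\infty$. Operators acting on different variables commute. Therefore

$$F-\tilde F=\sum_jg_jE_1^{j_1}E_2^{j_2}T_3^{j_3}\cdots T_d^{j_d}u,\qquad\|F-\tilde F\|_\infty\le CH_0^{2s}.\tag{5}$$

On the grid that is coarse in the first direction, $G^hI_1u$ is a discrete convolution of the values of $u$ on that grid. The other two terms have the same property on their own grids. All three convolutions can be computed by the FFT in $O(n(h/H_0)\ln n)$ operations. After that, any nodal value of $\tilde F$ costs $O(1)$ operations.

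For the second step, fix all but the first two coordinates. Divide the plane into squares of side $H$, a multiple of $h$, and use local coordinates $(x,y)\in[0,H]^2$ in one square. Let $\sum_{j<s}c_j(x)y^j$ interpolate $F(x,y)-F(0,y)$ at $y=0,H,\dots,(s-1)H$. The $s$-th $y$-derivative of this difference is $O(H)$, so the interpolation error is $O(H^{s+1})$. Moreover,

$$c_0(x)=F(x,0)-F(0,0),\qquad c_{s-1}(0)=0,\qquad|c_{s-1}''|\le C.$$

With $w=c_{s-1}(H)/H$ we thus have $c_{s-1}(x)=xw+O(H^2)$, and

$$F(x,y)=F(x,0)+F(0,y)-F(0,0)+xy^{s-1}w+\sum_{j=1}^{s-2}y^jc_j(x)+O(H^{s+1}).\tag{6}$$

The term containing $w$ can be obtained without an operation of its own. Define

$$a(x)=F(x,0)-w,\qquad b(y)=F(0,y)-F(0,0)+w .$$

Since $xy^{s-1}(F(0,y)-F(0,0))=O(H^{s+1})$, equation (6) becomes

$$F(x,y)=a(x)+(1+xy^{s-1})\,b(y)+\sum_{j=1}^{s-2}y^jc_j(x)+O(H^{s+1}).\tag{7}$$

For $s=2$ the right-hand side is the single operation $a(x)+(1+xy)\,b(y)$. Saving an operation at the price of a higher-order error is in the spirit of the approximate algorithms of Bini et al. [1].

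In (7) we use $\tilde F$ in place of $F$. A perturbation $\delta$ of the values of $F$ changes $c_j$ by $O(\delta H^{-j})$ and $w$ by $O(\delta H^{-s})$. Since $w$ enters (7) only through $xy^{s-1}w$, the result changes by $O(\delta)$. The total error is therefore $O(H^{s+1}+H_0^{2s})$.

The quantities $a,b,c_j$ cost $O(H/h)$ operations per square, or $O(nh/H)$ in all. Formula (7) costs $s-1$ operations per node. With $\epsilon=\theta h^s$, choose $H$ and $H_0$ comparable to small multiples of $\epsilon^{1/(s+1)}$ and $\epsilon^{1/(2s)}$. Then $H/H_0$ is bounded by a positive power of $h$, so the cost of the FFT is also $O(nh/H)$. Summarizing:

**Theorem 1.** *Let $d,s\ge2$, let $G$ be locally integrable, and let $h^{1/2}\le\theta\le1$. There is a program with tolerance $\theta$ and*

$$W\le(s-1)\,n+Cn\,(h/\theta)^{1/(s+1)}.$$

*In particular, $W\le n+O(n^{5/6})$ for $d=s=2$ and fixed $\theta$.*

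The constant 1 for $s=2$ does not depend on counting a multiplication and an addition together. To see this, fix an integer $D\ge2$ and put

$$M=\prod_{t=1}^D(D^2+t),\qquad J=\{M/(D^2+t):1\le t\le D\}.$$

Write an integer $0\le i<D^3$ as $i=i_0+D^2i_1$ with $0\le i_0<D^2$. For $j=M/(D^2+t)$,

$$ij=Mi_1+jr,\qquad r=i_0-ti_1,\qquad|r|<D^2 .$$

By (6) with $H=Mh$,

$$F(ih,jh)=\big[F(ih,0)+h^2Mi_1w\big]+\big[F(0,jh)-F(0,0)+h^2jr\,w\big]+O(M^3h^3).$$

The first bracket depends only on $i$, and the second only on $(j,r)$. Hence $D^4$ outputs follow, by one addition each, from at most $3D^3$ auxiliary values.

A range of $2/h+1$ rows can be covered by $O(h^{-1}D^{-1}\ln D)$ translates of $J$. Indeed, select each translate that meets the range with probability $D^{-1}\ln D$. A row is missed with probability at most $1/D$, and one translate is added for each missed row. The auxiliary values then cost $O(nD^{-1}\ln D)$ operations in all.

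Since $D$ is arbitrary, *for $s=2$ and fixed $\theta$, $n$ plain additions and $o(n)$ further operations suffice*. This pattern is a version of the familiar lattice configuration with many point–line incidences; compare the small additive bases for the squares in [7].

## 4. Relations between outputs

From now on $d=s=2$. We use the kernels

$$G_\sigma(t)=\frac{\Gamma(1-\sigma/2)}{2^\sigma\pi\,\Gamma(\sigma/2)}\,|t|^{\sigma-2}\quad(0<\sigma\le1),\qquad G_0(t)=\int_0^1G_\sigma(t)\,d\sigma .$$

Up to the factor $2\pi$, $G_1$ is the kernel of [4]. All these kernels are positive and locally integrable; for $G_0$ this holds because the normalizing factor is $O(\sigma)$. They are asymptotically smooth: Cauchy's estimates give

$$|\partial^\alpha G_\sigma(t)|\le C^{|\alpha|}\alpha!\,|t|^{-|\alpha|}G_\sigma(t)$$

uniformly for $0<\sigma\le1$, and hence also for $G_0$. The Fourier transform of $G_\sigma$ is $1/m(|\xi|)$, where

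$$m(r)=r^\sigma\quad(\sigma>0),\qquad m(r)=\Big(\int_0^1r^{-t}dt\Big)^{-1}=\frac{r\ln r}{r-1}\quad(\sigma=0).\tag{8}$$

Fix $G=G_\sigma$ with $0\le\sigma\le1$, and a program with tolerance $\theta\le1$. For a finitely supported measure $\mu=\sum c_P\delta_P$, write $|\mu|=\sum|c_P|$. We call $\mu$ a *relation* if it is supported on $\Omega^h$ and $\sum c_Pz_P=0$ for all inputs. By (4), every relation satisfies

$$|\mu(G^hu)|\le\theta h^2|\mu|\,\|u\| .\tag{9}$$

The next two lemmas restrict the possible relations. They are proved in Appendix A. For a polynomial $p$, let $|p|$ be the largest modulus of its coefficients.

**Lemma 1.** *Let $S\subset\Omega$ be an open square. There is a constant $C_S$ such that, for all small $h$, all measures $\mu$ on at most four points of $\Omega$, and all polynomials $p$ of degree at most three,*

$$|\mu(p)|\le C_S\,|p|\,\sup\{|\mu(G^hu)|:u\in C_c^\infty(S),\ \|u\|\le1\}.$$

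In particular, a relation on at most four nodes satisfies

$$|\mu(p)|\le C\theta h^2|\mu|\,|p|\qquad(\deg p\le3).\tag{10}$$

When a node $X$ has been fixed and $Z\ne X$, we write $e_Z$ for the affine function with unit gradient such that $e_Z(Z)=0$ and $e_Z(X)=|X-Z|$.

Suppose a nonzero relation is supported on at most three nodes. Let $X$ carry its largest coefficient, and let $p$ be the product of the $e_Z$ over the other nodes. Then (10) gives $h^2/3\le C\theta h^2$. Hence, for small $\theta$,

$$\text{any three outputs are linearly independent.}\tag{11}$$

The second lemma applies to relations of any size. Put $\ell=2\lceil\ln n\rceil$ and $\Omega_1=[-\frac12,\frac12]^2$. Subscripts 1 and 2 on a point denote its coordinates.

**Lemma 2.** *Let $\mu=\sum c_P\delta_P$ be a relation, let $X\in\Omega_1$ be a node, and let $h\le R\le h^{1/3}$. Put $\tau_R=C\ell h^2R^{-2-\sigma}$, with a suitable constant $C$.*

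(i) *If the strip $|x_1-X_1|<R$ contains no point of the support other than $X$, then $|c_X|\le\tau_R|\mu|$.*

(ii) *If it contains just one other such point $Y$, and $Y\in\Omega_1$, then*

$$|c_X|\max\{|X_1-Y_1|/R,\ |X_2-Y_2|\}\le\tau_R|\mu| .$$

*If moreover $X_1=Y_1$, then $|c_X+c_Y|\le\tau_R|\mu|$.*

*The same statements hold with the coordinates interchanged.*

## 5. Lower bounds on the work

### 5.1. The number of inputs

Call an input *active* if some output depends on it, and let $I$ be the number of active inputs. The other inputs can be set to zero. The following lemma uses the standard gate-elimination argument.

**Lemma 3.** *For each integer $q\ge2$ and all small $h$, a program with tolerance at most 1 has $W\ge n+(1-2/q)I$.*

*Proof.* Among $q$ fixed disjoint open squares in $\Omega$, choose a square $S$ containing $I_S\le I/q$ active inputs.

Restricted to densities supported in $S$, the outputs are nonzero and pairwise nonproportional. Otherwise (9) would hold, for such densities, with a nonzero $\mu$ on at most two nodes. Lemma 1 with $p=1$ or $p=e_Z$ would then give $h/2\le CC_Sh^2$.

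Set the active inputs outside $S$ to zero, one at a time. At each step some output depends on the input concerned. No output is a multiple of that input, since outputs remain nonzero on $S$. The input is therefore an operand of some operation. This operation becomes a rescaling, which can be deleted and absorbed into later constants.

At least $I-I_S$ operations are deleted in this way. At least $n$ values remain, of which $I_S$ are inputs. Thus $W-(I-I_S)\ge n-I_S$. ∎

Now let $\theta$ be a sufficiently small constant, and put $N=3(W-n)$. We may assume $N\le n$. The outputs are multiples of $n$ distinct values, and we call all other values *auxiliary*. By Lemma 3 with $q=4$, we have $I\le2(W-n)$. So there are at most $N$ active inputs, and $I+W-n\le N$ auxiliary values.

With a large constant $\Lambda$, define a length $\rho$ by

$$\rho^{3+\sigma}=(\Lambda\ell h)^2 .$$

For small $h$ we have $h^{2/3}\le\rho\le h^{1/3}$ and $\rho^2\le\Lambda\ell h$. Therefore

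$$\tau_\rho,\ \tau_{\rho/4}\ \le\ \frac{C\rho}{\Lambda^2\ell}\ \le\ \frac{Ch}{\Lambda\rho},\tag{12}$$

with $C$ independent of $\Lambda$.

The square $\Omega_0=[-\frac14,\frac14]^2$ contains at least $n/16$ nodes. All but at most $N$ of their outputs are produced by operations. By (11), such an operation cannot have only outputs as operands. It remains to count the operations with one, and with two, auxiliary operands.

### 5.2. One auxiliary operand

Fix an auxiliary value $a$. We show that at most $C\rho/h$ outputs in $\Omega_0$ are produced as

$$z_P=\alpha z_Q+\beta a .$$

By (11), $\beta\ne0$. No two of these operations have the same $Q$, since otherwise three outputs would lie in the span of $z_Q$ and $a$.

Associate with each operation the measure $\mu=(\delta_P-\alpha\delta_Q)/(1+|\alpha|)$ and the number $\gamma=\beta/(1+|\alpha|)$. Denote by an asterisk an operation for which $|\gamma|$ is largest. For every operation,

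$$\nu=\mu-(\gamma/\gamma^*)\mu^*$$

is a relation on at most four nodes, with $|\nu|\le2$. Write $\mu=c_X\delta_X+c_Y\delta_Y$ with $|c_X|\ge\frac12$. A node occurs as $X$ for at most two operations, so it suffices to count the nodes $X$.

Let $\lambda$ be an affine function with unit gradient that vanishes at $P^*$ and $Q^*$. Interchanging the coordinates if necessary, assume $|\partial_2\lambda|\ge2^{-1/2}$. Applying (10) to $\nu$ and $p=\lambda e_Y$ gives

$$|\lambda(X)|\le C\theta h .\tag{13}$$

For small $\theta$, each grid column therefore contains at most one $X$.

Suppose that $X_1$ differs by at least $\rho$ from both $P_1^*$ and $Q_1^*$. Taking $p=e_{P^*}e_{Q^*}e_Y$ in (10) gives $|X-Y|\le Ch^2/\rho^2\le\frac14$. Since one of $X,Y$ lies in $\Omega_0$, both lie in $\Omega_1$. Apply Lemma 2 to $\nu$ with $R=\rho$. There are three cases.

- If $c_Y=0$ or $|X_1-Y_1|\ge\rho$, then $\frac12\le2\tau_\rho$.
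- If $c_Y\neq0$ and $0<|X_1-Y_1|<\rho$, then $h/(2\rho)\le2\tau_\rho$.
- If $c_Y\ne0$ and $X_1=Y_1$, then $|\lambda(Y)|\ge h/2$ by (13). Now (10) with $p=\lambda$, together with (13), gives $|c_Y|\le C\theta\le\frac14$. Hence $\frac14\le|c_X+c_Y|\le2\tau_\rho$.

For large $\Lambda$, each case contradicts (12). So $X_1$ is within $\rho$ of $P_1^*$ or $Q_1^*$, and there are at most $C\rho/h$ nodes $X$. Summing over $a$, at most $CN\rho/h$ outputs in $\Omega_0$ have exactly one auxiliary operand.

### 5.3. Two auxiliary operands

Regard the auxiliary values as vertices. For each $P\in\Omega_0$ whose output is produced from auxiliary values $a$ and $b$, draw an edge $ab$, and identify this edge with the node $P$.

By (11), there is at most one loop at each vertex, and at most two edges join any pair of vertices. After removing the loops, we can therefore retain a quarter of the edges in a simple bipartite graph. Let $E$ be its number of edges. We shall prove

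$$E\le C\ell^{13}N\rho/h .\tag{14}$$

The link with Section 4 is a dimension count: a set of distinct edges that spans fewer vertices than it has edges supports a nonzero relation.

The *star* of a vertex is the set of its edges, viewed as a subset of the plane. The following lemma is proved in Appendix B.

**Lemma 4.** *Consider a simple bipartite graph with classes $A,B$ and at most $n$ vertices, whose edges are points of the plane. For each class, let a family of plane sets be called small. To every walk of length $\ell$ assign a forbidden set, which is a union of at most $\ell$ sets that are small for the class of its initial vertex. Then one of the following holds.*

(a) *There is a subgraph, containing a fraction at least $c\ell^{-3}$ of the edges, in which every nonempty star of one of the two classes lies in a set that is small for that class.*

(b) *There are three walks of length $\ell$, with the same initial vertex and the same final vertex, both in $B$, with the following property. On the closed walk formed by any two of them, traversed in either direction, no edge lies in the forbidden set of the $\ell$ steps that follow it.*

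If the $3\ell$ edges in (b) are distinct, they support a nonzero relation $\mu$, since they span at most $3\ell-1$ vertices. We apply the lemma twice in each direction.

*First application.* For both classes, let the small sets be the closed vertical strips of width $\rho/2$. For a walk, forbid the strips centred on its edges.

In case (b), any two of the $3\ell$ edges lie within $\ell$ steps of each other on a common closed walk. Their first coordinates therefore differ by more than $\rho/4$. In particular the edges are distinct. Lemma 2(i) gives $|\mu|\le3\ell\tau_{\rho/4}|\mu|$, contrary to (12).

So (a) holds. Pass to that subgraph, and name the classes so that every star of $A$ lies in a vertical strip of width $\rho/2$.

*Second application.* For $B$, let the small sets be the closed vertical strips of width $4\rho$. For a walk starting in $B$, forbid the strips centred on its edges. For $A$, let the small sets be the closed axis-parallel rectangles of width $2\rho^2$ and height $2\rho$. For a walk starting in $A$, forbid the rectangle centred on its first edge.

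Suppose (b) holds. The edges of the three walks fall into consecutive pairs $\{X,Y\}$, one pair for each passage through $A$. By the rule for $A$,

$$\max\{|X_1-Y_1|/\rho,\ |X_2-Y_2|\}>\rho .\tag{15}$$

Two different passages through $A$ lie on a common closed walk, at most $\ell$ steps apart. The edge leaving the first passage ends in $B$, and the edge entering the second is among the next $\ell$ steps. The first coordinates of these two edges thus differ by more than $2\rho$. Within a pair, first coordinates differ by at most $\rho/2$. Consequently, any two edges from different pairs have first coordinates more than $\rho$ apart.

The edges are therefore distinct, and Lemma 2 applies at each of them with $R=\rho$. By (15), $|c_X|\rho\le\tau_\rho|\mu|$ for every edge $X$. Summing and using (12) gives $|\mu|\le3C\Lambda^{-2}|\mu|$, which is false for large $\Lambda$. So (a) holds again. From here on $\Lambda$ is fixed, and constants may depend on it.

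If (a) holds for the class $A$, each star of $A$ has at most

$$(1+2\rho^2/h)(1+2\rho/h)\le C\ell\rho/h$$

edges, and (14) follows. Otherwise all stars of both classes lie in vertical strips of width $4\rho$.

Now repeat both applications with the coordinates interchanged. Either (14) follows in the same way, or we reach a subgraph with at least $c\ell^{-12}E$ edges in which every star lies in a square of side $4\rho$.

In the latter case, divide the plane into cells of side $4\rho$. Suppose a cell contains $e$ edges, and that these span $v$ vertices. Then $e\le C(\rho/h)^2$ and $e\le v^2$, so $e\le Cv\rho/h$. Each vertex is counted in a bounded number of cells. Summing over the cells gives $c\ell^{-12}E\le CN\rho/h$, which proves (14).

### 5.4. The total work

Adding the contributions of Sections 5.1–5.3 gives $n/16\le C\ell^{13}N\rho/h$. Since $n\asymp h^{-2}$ and $\rho\le C\ell h^{2/(3+\sigma)}$, we arrive at the main lower bound.

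**Theorem 2.** *Let $d=s=2$ and $G=G_\sigma$ with $0\le\sigma\le1$. There are $\theta_0,c>0$ such that, for all small $h$, every program with tolerance $\theta_0$ has*

$$W\ge n+c\,n^{(5+\sigma)/(6+2\sigma)}(\ln n)^{-14}.$$

For $G_0$ and any fixed $0<\theta\le\theta_0$, Theorems 1 and 2 show that the minimal work satisfies

$$n+c\,n^{5/6}(\ln n)^{-14}\ \le\ W_{\min}\ \le\ n+O(n^{5/6}).$$

The power-law kernels approach the same exponent as $\sigma\to0$. For $G_1$ the exponent in the lower bound is $3/4$.

## 6. Densities with bounded second derivatives

The discretization error is already $O(h^2)$ when the weaker norm

$$\|u\|'=\max_{|\alpha|\le2}\|\partial^\alpha u\|_{L^\infty(\mathbb R^2)}$$

is finite. In this section $\|u\|$ is replaced by $\|u\|'$ in (4), and $G=G_\sigma$ with $0<\sigma\le1$.

For the lower bound, let $J$ be the set of interior nodes whose inputs are inactive. Take $\psi\in C_c^\infty((-\frac12,\frac12)^2)$ with $\psi(0)=1$, and put

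$$u(y)=h^2\sum_{P\in J}\psi\big((y-P)/h\big).$$

Then $\|u\|'\le C$ and all outputs vanish. Positivity of the kernel gives $G^hu(0)\ge ch^4|J|$. Hence $|J|\le C\theta n$. If $\theta\to0$, then $I=n-o(n)$. Since $\|u\|'\le\|u\|$, Lemma 3 applies for every $q$, and it gives $W\ge2n-o(n)$.

For the upper bound, let $\|u\|'\le1$, $F=G^hu$ and $\gamma=\sigma/2$. On bounded sets, the $L^1$ modulus of continuity of $G$ is $O(t^\gamma)$. Moreover, $G$ is bounded where the sum (2) is truncated. Therefore

$$\sum_j|g_{j+e}-g_j|\le C|eh|^\gamma\qquad(e\in\mathbb Z^2,\ |eh|\le\tfrac12).\tag{16}$$

Take a dyadic coarse mesh size $H\asymp h^{1-\gamma/4}$. Let $v$ be the bilinear interpolant of $u$ from the coarse grid, and put $r=u-v=O(H^2)$. On each half-open coarse cell, let $\bar r$ be the mean of $r$ over the fine nodes. These means cost $n+o(n)$ operations in all.

Averaging over cells is a symmetric operator, so in $G^h\bar r$ it can be transferred to the weights $g_j$. By (16), $G^h(r-\bar r)=O(H^{2+\gamma})$ at the nodes. Thus $F=G^hv+G^h\bar r+O(H^{2+\gamma})$. At the coarse nodes, both terms are coarse-grid convolutions, and they cost $O(H^{-2}\ln n)=o(n)$ operations.

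Again by (16), the three second difference quotients of $F$ on the fine grid vary by $O(H^\gamma)$ over distances $O(H)$. Summing twice shows that, at the nodes of any square of side $O(H)$, $F$ equals a quadratic with bounded coefficients up to $O(H^{2+\gamma})$.

Quadratic interpolation therefore gives $F$ on the coarse grid lines to that accuracy, in $O(nh/H)=o(n)$ operations. Formula (7) has error $O(H^3)$ for these quadratics and is stable under perturbations. It supplies the other nodes at one operation each. Finally, $H^{2+\gamma}\le Ch^{2+\gamma/4}$. Summarizing:

**Theorem 3.** *Let $d=s=2$ and $G=G_\sigma$ with $0<\sigma\le1$. There are programs with maximum evaluation error at most $Ch^{2+\sigma/8}\|u\|'$ and $W\le2n+o(n)$. Every family of programs with maximum evaluation error $o(h^2)\|u\|'$ has $W\ge2n-o(n)$.*

## 7. Conclusion

For linear evaluation of second-order convolution transforms on uniform plane grids, with densities that vanish outside the domain, the estimate of 9 operations per point in [4] can be lowered to 1. For the kernel of [4] it cannot be lowered further. The mixed derivative used in the error analysis of [4] accounts for exactly one operation per point: if only second derivatives are bounded and an error $o(h^2)$ is required, the optimal constant is 2.

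At small tolerance, the next term of the minimal work is $n^{5/6}$ up to logarithms, in the worst case over locally integrable, asymptotically smooth convolution kernels. For $|t|^{-1}$ itself, the gap between the exponents $3/4$ and $5/6$ remains open, as does the optimal constant for $s\ge3$.

The results are asymptotic operation counts, and no numerical experiments are reported. Boundary terms and locally refined grids are not treated. The algorithm relies on the smoothness of the density, and no claim is made about its use inside an iterative solver.

## Appendix A

*Proof of Lemma 1.* We use Kergin interpolation [6, 16]. For points $P_0,\dots,P_3\in\Omega$ and $f\in C^3(\Omega)$, the polynomial

$$\sum_{j=0}^3\int_{\Sigma_j}D^jf\Big(\sum_{i=0}^jt_iP_i\Big)[x-P_0,\dots,x-P_{j-1}]\,dt$$

agrees with $f$ at the four points. Here $\Sigma_j$ is the standard simplex, of volume $1/j!$. This polynomial has degree at most three, and its coefficients are bounded by $C\|f\|_{C^3}$ uniformly in the points.

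Suppose the lemma fails. Then there are $h_i\to0$ and measures $\mu_i$ on at most four points such that

$$\sup_{\deg p\le3,\ |p|\le1}|\mu_i(p)|=1,\qquad\mu_i(G^{h_i}u)\to0\quad\text{for all }u\in C_c^\infty(S).$$

By Kergin interpolation, the $\mu_i$ are bounded in the dual of $C^3(\Omega)$. Pass to a subsequence along which the points converge and the $\mu_i$ converge weak-*. The limit $\mu$ is a distribution with finite support. It is nonzero, because it has norm 1 on the cubic polynomials.

Applying (3) to the derivatives of $u$ shows that $G^{h_i}u\to Gu$ in $C^3(\Omega)$. Hence $\mu(Gu)=0$ for all $u\in C_c^\infty(S)$. As $G$ is even, this says that $\nu=G*\mu$ vanishes on $S$. Now $\nu$ is real analytic on the connected complement of the support of $\mu$. So $\nu$ also has finite support.

The Fourier transforms $\hat\mu$ and $\hat\nu$ are thus entire, and $\hat\mu(\xi)=m(|\xi|)\hat\nu(\xi)$ for real $\xi\ne0$. Restrict this identity to a line through the origin on which $\hat\mu$ does not vanish identically. It follows that the even function $m(|r|)$ extends meromorphically across $r=0$. Therefore $m(r)\sim cr^j$ as $r\downarrow0$, with $j$ an even integer. This contradicts (8), which gives $m(r)=r^\sigma$ or $m(r)\sim r\ln(1/r)$. ∎

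*Proof of Lemma 2.* Fix $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=1$ and $\int t^j\phi(t)\,dt=0$ for $0\le j\le6$. Fix $\beta\in C_c^\infty(-\frac34,\frac34)$ equal to 1 on $[-\frac12,\frac12]$. Put

$$f(x)=\phi\Big(\frac{x_1-X_1}R\Big)\beta(x_2)\,p(x),\qquad p(x)=p_0+p_1\frac{x_1-X_1}R+p_2x_2,\quad|p_i|\le1 .$$

It suffices to prove

$$|\mu(f)|\le C\ell h^2R^{-2-\sigma}|\mu| .\tag{A.1}$$

Indeed, the assertions then follow by taking $p=1$, $p=(x_1-Y_1)/R$ and $p=x_2-Y_2$.

The function $f$ is supported in $[-\frac34,\frac34]^2$, and its moments in $x_1$ vanish up to order five. By Taylor's formula, for any function $k$ that is smooth on $y-[-\frac34,\frac34]^2$,

$$|k*f(y)|\le CR^6\sup_{x\in[-3/4,3/4]^2}|\partial_1^6k(y-x)| .\tag{A.2}$$

Let $\zeta$ be a smooth radial cutoff equal to 1 on the unit disc. Define a real Schwartz function $u_0$ by $\hat u_0=(1-\zeta)\,m\,\hat f$. Then $G*u_0=f-\check\zeta*f$, and $\check\zeta*f=O(R^6)$ by (A.2).

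The multiplier $(1-\zeta)m$ is smooth, and its derivatives of order $j$ are $O(|\xi|^{1-j})$ at infinity. Its convolution kernel is therefore smooth away from the origin, and decreases rapidly with all its derivatives. Let $\chi$ be a smooth cutoff, supported in the interior of $\Omega$ and equal to 1 on $[-\frac78,\frac78]^2$. By (A.2),

$$|(1-\chi)u_0(y)|\le CR^6(1+|y|)^{-3}.$$

The kernel $G$ is locally integrable and bounded at infinity. Hence the density $u=\chi u_0$ satisfies

$$|Gu-f|\le CR^6\le Ch^2\quad\text{on }\Omega .\tag{A.3}$$

By (8), $m$ is increasing and $m(tr)\le t\,m(r)$ for $t\ge1$. So $m(|\xi|)\le m(1/R)(1+R|\xi|)$. Also,

$$|\hat f(\xi)|\le CR\,(1+R|\xi_1|)^{-5}(1+|\xi_2|)^{-5}.$$

It follows that

$$\|u\|\le C\int m(|\xi|)(1+\xi_1^2)(1+\xi_2^2)|\hat f(\xi)|\,d\xi\le CR^{-2}m(1/R)\le C\ell R^{-2-\sigma}.$$

Together with (3), (9) and (A.3), this proves (A.1). ∎

## Appendix B

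The proof of Lemma 4 adapts the closed-walk argument of Janzer [12, Lemma 2.5 and Theorem 3.7]. Weighting the walks by degrees follows [13, 15].

*Proof of Lemma 4.* Put $\kappa=10^{-4}\ell^{-2}$. Whenever a vertex has more than a fraction $\kappa/\ell$ of its current edges in one set that is small for its class, mark those edges and delete the vertex.

Suppose all edges are eventually deleted. Then a fraction at least $\kappa/\ell$ of them has been marked. At least half of the marked edges were marked by vertices of the same class. These edges form the subgraph in (a).

Otherwise, after removing isolated vertices, a nonempty graph remains. Let $d_y$ be the degree of a vertex $y$ in this graph. For every walk starting at $y$, at most $\kappa d_y$ edges at $y$ lie in its forbidden set.

Define a symmetric matrix by $M(x,y)=(d_xd_y)^{-1/2}$ for adjacent vertices, and $M(x,y)=0$ otherwise. For a walk $\pi$, let $M(\pi)$ be the product of the entries along it. Put $Z_j=\operatorname{tr}M^{2j}$. Since $M$ has the eigenvalue 1, we have $Z_\ell\ge1$. Hölder's inequality for the eigenvalues gives

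$$Z_{\ell-1}\le n^{1/\ell}Z_\ell^{1-1/\ell}\le2Z_\ell .$$

Choose a closed walk of length $2\ell$ with probability equal to its weight divided by $Z_\ell$. Consider the closed walks whose first edge $xy$ is forbidden for the following walk $\pi$ of length $\ell$, from $y$ to $z$. Their total weight is

$$\Sigma=\sum_{\pi}\ \sum_{x:\ xy\text{ forbidden}}\frac{M(\pi)\,M^{\ell-1}(z,x)}{\sqrt{d_xd_y}} .$$

By the Cauchy–Schwarz inequality,

$$\Sigma^2\le\Bigg(\sum_\pi\sum_{x:\ xy\text{ forbidden}}\frac{M(\pi)M^\ell(y,z)}{d_y}\Bigg)\Bigg(\sum_\pi\sum_{x\sim y}\frac{M(\pi)\,M^{\ell-1}(z,x)^2}{d_x\,M^\ell(y,z)}\Bigg).$$

The weights $M(\pi)$ of the walks from $y$ to $z$ sum to $M^\ell(y,z)$. So the first factor is at most $\kappa Z_\ell$, and the second is at most $Z_{\ell-1}$. Hence $\Sigma/Z_\ell\le\sqrt{2\kappa}$.

The distribution is invariant under rotation and reversal of the walk. The probability of a violation at some position and in some direction is therefore at most $4\ell\sqrt{2\kappa}<0.06$. The walk starts in $B$ with probability $\frac12$. Conditioned on this event, the probability of a violation is less than $0.12$.

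Since $\ell$ is even, the midpoint of the walk is then also in $B$. Given the initial vertex and the midpoint, the two halves, both read from the initial vertex, are independent and identically distributed. Draw a third walk independently from the same conditional distribution. Each of the three pairs forms a closed walk with the distribution just considered. With probability at least $1-3\cdot0.12>0$, none of them has a violation. This proves (b). ∎
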